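# ON MINIMAX ROBUST DATA FUSION FOR ARBITRARY CONVEX UNCERTAINTY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $K$ sensors with conditionally i.i.d. observations send $D$-valued messages in parallel to a fusion center, which decides between two hypotheses. Geraniotis and Chau gave asymptotically minimax designs for uncertainty classes generated by 2-alternating capacities. We determine the minimax error exponent $E$ for any two convex classes on any measurable space. It is given by a single-sensor formula, and for every $K$ the minimax error probability lies between $(10K)^{-5}e^{-(K+2)E}$ and $e^{-KE}$. The exponent is approached by identical sensors that draw their rules at random, with the draws known to the fusion center, and also by fixed groups of sensors.

Two features of the capacity case are lost. For one-bit sensors and disjoint relative-entropy balls around two shifted Gaussian laws, fixed designs with a bounded number of distinct rules cannot attain $E$. In a three-letter example there is no saddle point, and one bit of feedback increases the exponent. Finally, for sequential fusion with $0<E<\infty$ and fixed first-round rules, we find the minimax exponent of the error probability plus an exponentially weighted excess delay.

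## I. INTRODUCTION AND PROBLEM FORMULATION

Geraniotis and Chau [1], [2] studied data fusion when the law of the observations belongs to a 2-alternating capacity class. Their main results (Propositions 3–5 of [1]) say that, for many sensors and under several side conditions, the design matched to the least-favorable pair of Huber and Strassen [3] is minimax, and that all sensors may use one threshold. Veeravalli, Başar and Poor [4] established the block saddle point for finite networks with jointly stochastically bounded classes. For known distributions, the asymptotic optimality of identical rules is due to Tsitsiklis [5]; see also [6] and [7].

Many convex classes, including relative-entropy balls, need not be jointly stochastically bounded. For divergence balls, Gül [8] obtained performance guarantees by using the single-sensor minimax rule at each sensor, and noted that this need not minimize the error of the network. Without quantization, testing between convex classes is well understood [9]–[11]. For restricted measurements and for convex classes of channels, the Stein exponent is treated in [11]–[13]. To our knowledge, the minimax Bayesian exponent of quantized fusion, which is the criterion of [1], has not been determined for general convex classes. We determine it here.

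Let $\mathcal P_0,\mathcal P_1$ be nonempty convex sets of probability measures on $(\Omega,\mathcal B)$, and let $D\ge2$.

**Assumption 1 (A1):** Under $H_m$, $m=0,1$, all observations are i.i.d. with an unknown law $P_m\in\mathcal P_m$.

This assumption is in force throughout. A *rule* is a Markov kernel $\gamma$ from $\Omega$ to $\{1,\dots,D\}$, and $\gamma P_m$ is the law of its message. A *fixed design* consists of rules $\gamma_1,\dots,\gamma_K$ and a possibly randomized fusion map. A *seeded design* chooses among finitely many fixed designs by a common random seed, which is independent of the observations. The laws $P_m$ cannot depend on the seed.

The *risk* of a design is $\max\{\sup_{P_0}P_F,\sup_{P_1}P_M\}$, where $P_F$ and $P_M$ are the probabilities of false alarm and miss. Let $R_K$ be the infimum of the risk over seeded designs. For positive priors $\pi_0,\pi_1$, the worst case of $P_e=\pi_0P_F+\pi_1P_M$ is within a constant factor of the risk.

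Let $\bar{\mathcal P}_m$ be the closure of $\mathcal P_m$ in the product space $[0,1]^{\mathcal B}$. It is a compact convex set of finitely additive probabilities, on which the integral of every bounded measurable function is continuous. The error probabilities of a design are polynomials in finitely many such integrals, so passing to the closures leaves the risk unchanged. Put $\mathcal C=\bar{\mathcal P}_0\times\bar{\mathcal P}_1$.

For $0<s<1$ and nonnegative vectors $p,q$ of total mass at most one, define
$$\rho_s(p,q)=\sum_u p(u)^{1-s}q(u)^s,\qquad C_s(p,q)=-\ln\rho_s(p,q).$$
For $P=(P_0,P_1)$ we write $\rho_s(\gamma,P)=\rho_s(\gamma P_0,\gamma P_1)$, and likewise for $C_s$. Set
$$G(s)=\min_{P\in\mathcal C}\ \sup_\gamma\ C_s(\gamma,P),\qquad E=\sup_{0<s<1}G(s). \tag{1}$$
The minimum exists by lower semicontinuity, and we call a minimizer *$s$-least-favorable*. In particular, $E>0$ exactly when the two closed classes are disjoint.

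Our main result, Proposition 1, is that $R_K$ equals $e^{-KE}$ up to a polynomial factor that does not involve $\Omega$ or $D$. The upper bound combines exponential-moment tests for convex sets [9], [10] with a measurement chosen by a random label known to the tester [11], [13]. The lower bound starts from the tilting method of [14], but needs a new ingredient. The supremum over $s$ and the minimum over $P$ in (1) cannot always be exchanged, so no single pair gives the converse. We use a path of pairs instead.

We use three standard facts. First, $\rho_s$ is continuous and jointly concave in $(p,q)$, so $C_s$ is jointly convex. Second, $s\mapsto C_s$ is either identically infinite or nonnegative and concave. With $\operatorname{logit}s=\ln\frac{s}{1-s}$, this gives
$$C_t\le\max\Big\{\frac ts,\frac{1-t}{1-s}\Big\}C_s\le e^{|\operatorname{logit}t-\operatorname{logit}s|}\,C_s. \tag{2}$$
Third, rules are *weakly compact*: given a probability measure $\nu$, every sequence of rules has a subsequence and a limit rule $\gamma$ such that $\gamma_kQ\to\gamma Q$ for all probability measures $Q\ll\nu$.

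Section II treats block fusion, Section III treats sequential fusion, and Section IV concludes. Two facts about relative entropy are proved in the Appendix.

## II. MINIMAX ROBUST BLOCK DATA FUSION

### II.A Dithered and Grouped Designs

Fix $s\in(0,1)$. A *scored rule* is a pair $a=(\gamma,z)$ with $z\in\mathbb R^D$. Define
$$\Lambda^0_a(P_0)=\sum_u\gamma P_0(u)e^{sz(u)},\qquad \Lambda^1_a(P_1)=\sum_u\gamma P_1(u)e^{-(1-s)z(u)},$$
and $\Lambda_a(P)=(1-s)\Lambda_a^0(P_0)+s\Lambda_a^1(P_1)$. The function $\Lambda_a$ is continuous and affine on $\mathcal C$. The weighted arithmetic–geometric mean inequality, applied to each letter, gives
$$\inf_z\Lambda_{(\gamma,z)}(P)=\rho_s(\gamma,P). \tag{3}$$
If a letter has positive probability under both laws, its unique minimizing score is its log-likelihood ratio.

Scored rules $a_1,\dots,a_n$ and positive weights $w_j$ summing to one define two designs.

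- In the *dithered design*, each sensor independently draws rule $j$ with probability $w_j$. The draws form the seed.
- In the *grouped design*, which is fixed, $\lfloor w_jK\rfloor$ sensors use rule $j$ and the remaining sensors are ignored.

In both designs the fusion center decides $H_1$ if and only if the sum of the scores is nonnegative.

**Lemma 1:** Let $\mathcal A$ be a set of scored rules such that every $P\in\mathcal C$ satisfies $\Lambda_a(P)<r$ for some $a\in\mathcal A$. Then there are $a_1,\dots,a_n\in\mathcal A$ and weights $w_j$ with $\sum_jw_j\Lambda_{a_j}<r$ on $\mathcal C$.

**Proof:** Finitely many of the open sets $\{\Lambda_a<r\}$ cover $\mathcal C$. The image of $\mathcal C$ under the corresponding map $(\Lambda_{a_1},\dots,\Lambda_{a_n})$ is compact, convex and disjoint from $[r,\infty)^n$. A strictly separating linear functional is bounded below on this orthant, so its coefficients are nonnegative. Normalize them and discard the zeros. ∎

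**Lemma 2:** If $E'<G(s)$, there are finitely many deterministic scored rules and weights such that
$$\sum_jw_j\Lambda^m_{a_j}(P_m)\le e^{-E'}\qquad(P_m\in\bar{\mathcal P}_m,\ m=0,1). \tag{4}$$
Whenever (4) holds, the dithered design has risk at most $e^{-KE'}$, and the grouped design has risk at most $ce^{-KE'}$ with $c$ independent of $K$.

**Proof:** Put $r=e^{-E'}$. By (1) and (3), each $P$ satisfies $\Lambda_{(\gamma,z)}(P)<r$ for some $(\gamma,z)$. We may take $\gamma$ deterministic. Indeed, $\gamma$ is a uniform limit of kernels that are constant on the cells of finite partitions, such kernels are finite mixtures of deterministic rules, and $\Lambda$ is affine in $\gamma$.

Apply Lemma 1, and let $\alpha_m>0$ be the maximum of the left side of (4). Since $\mathcal C$ is a product, $(1-s)\alpha_0+s\alpha_1<r$. Adding $\ln(\alpha_1/\alpha_0)$ to every score changes both maxima to $\alpha_0^{1-s}\alpha_1^s<r$. This proves (4).

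Let $S$ be the total score. Then $P_F\le\mathbb E_0e^{sS}$ and $P_M\le\mathbb E_1e^{-(1-s)S}$. For the dithered design, these expectations are $K$-th powers of the left side of (4). For the grouped design, they equal
$$\prod_j(\Lambda^m_{a_j})^{\lfloor w_jK\rfloor}\le c\prod_j(\Lambda^m_{a_j})^{w_jK}\le c\Big(\sum_jw_j\Lambda^m_{a_j}\Big)^K,$$
because each $\Lambda^m_{a_j}$ is bounded below by a positive constant. ∎

### II.B The Minimax Exponent

An *array* $x=((p_i,q_i))_{i\le K}$ consists of nonnegative vectors on $\{1,\dots,D\}$ of mass at most one. Put $p=\bigotimes_ip_i$, $q=\bigotimes_iq_i$ and
$$b(x)=\sum_{\mathbf u}\min\{p(\mathbf u),q(\mathbf u)\}.$$
Every $[0,1]$-valued test $\varphi$ satisfies $\sum\varphi p+\sum(1-\varphi)q\ge b(x)$.

**Lemma 3:** Suppose $\rho_i:=\rho_s(p_i,q_i)\ge e^{-B}$ for all $i$, and let $T=p^{1-s}q^s/\prod_i\rho_i$. Assume both of the following:

(i) $T(q\ge p)\ge\frac12$ or $s\ge\frac K{K+1}$;

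(ii) $T(q\le p)\ge\frac12$ or $s\le\frac1{K+1}$.

Then
$$b(x)\ge\frac{e^{-B}\prod_i\rho_i}{128K(K+1)}.$$

**Proof:** The measure $T$ is a product probability. On its support, let $\ell_i=\ln(q_i/p_i)$ and $S=\sum_i\ell_i$. Both $\mathbb E_Te^{-s\ell_i}$ and $\mathbb E_Te^{(1-s)\ell_i}$ are at most $e^B$. Put $M=B+\ln(8K)$, and call $\mathbf u$ *regular* if
$$-M/s\le\ell_i(u_i)\le M/(1-s)\quad\text{for all }i.$$
By Markov's inequality, the irregular vectors have probability at most $2Ke^{B-M}=1/4$.

Let $F$ be the set of regular vectors with $S\ge-M/(1-s)$. Then $T(F)\ge1/4$. This is immediate under the first alternative in (i). Under the second, every regular vector has $S\ge-KM/s\ge-M/(1-s)$. In the same way, (ii) shows that the set $F'$ of regular vectors with $S\le M/s$ has $T(F')\ge1/4$.

Draw $U,U'$ independently from $T$. For $0\le k\le K$, let $U^k$ take its first $k$ coordinates from $U'$ and the others from $U$. Each $U^k$ has law $T$. With probability at least $1/16$, we have $U\in F$ and $U'\in F'$. On this event, consecutive values of $S(U^k)$ differ by at most $M/s+M/(1-s)$. The first $k$ with $S(U^k)\le M/s$ therefore has
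$$S(U^k)\in I:=[-M/(1-s),\,M/s].$$
A union bound gives $T(S\in I)\ge1/(16(K+1))$. When $S\in I$,
$$\min\{p,q\}=p^{1-s}q^s\min\{e^{-sS},e^{(1-s)S}\}\ge e^{-M}p^{1-s}q^s.$$
Summing over these vectors proves the lemma. ∎

For $V>0$, put $J=\lfloor2(V+1)\ln K\rfloor+1$, and define $s_0,\dots,s_J$ by
$$\operatorname{logit}s_j=(2j/J-1)\ln K.$$
Thus $s_0=1/(K+1)$ and $s_J=K/(K+1)$.

**Lemma 4:** Suppose that arrays $x^0,\dots,x^J$ satisfy
$$\sum_iC_{s_j}(p^j_i,q^j_i)\le V,\qquad\max_iC_{s_j}(p^j_i,q^j_i)\le B.$$
Then for some $j<J$ and $\lambda\in[0,1]$,
$$b\big((1-\lambda)x^j+\lambda x^{j+1}\big)\ge\frac{e^{-V-B-2}}{128K(K+1)}.$$

**Proof:** Join the points $(s_j,x^j)$ by line segments. Consecutive logits differ by at most $1/(V+1)\le\ln(1+1/V)$. By (2), replacing $s_j$ or $s_{j+1}$ by an intermediate $s$ multiplies each divergence by at most $1+1/V$. Each divergence is at most $V$, so it increases by at most one. By convexity, every point $(s,x)$ of the path satisfies
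$$\sum_iC_s(p_i,q_i)\le V+1,\qquad\max_iC_s(p_i,q_i)\le B+1.$$

In particular, $T$ varies continuously along the path. Hence $T(q\ge p)$ and $T(q\le p)$ are upper semicontinuous, and conditions (i) and (ii) define closed subsets of the path. These two sets cover the path. The first contains its end and the second contains its start. By connectedness they intersect. Apply Lemma 3 at a common point. ∎

**Proposition 1:** For any convex classes $\mathcal P_0,\mathcal P_1$, any $D\ge2$ and every $K\ge1$,
$$(10K)^{-5}\,e^{-(K+2)E}\ \le\ R_K\ \le\ e^{-KE}, \tag{5}$$
where $e^{-\infty}=0$. For every $E'<E$, there is one finite family of deterministic scored rules and weights whose dithered design has risk at most $e^{-KE'}$ for all $K$, and whose grouped design has risk $O(e^{-KE'})$. Hence $E$ is the minimax exponent of both seeded and fixed designs.

**Proof:** Lemma 2 gives the designs. Letting $E'\uparrow E$ gives the upper bound.

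For the lower bound, assume $E<\infty$ and take any $E''>E$. Put $V=KE''$ and $B=E''$. Let $P^j$ be $s_j$-least-favorable, and define
$$\mathcal N=\Big\{\big(1-\tfrac k{K+1}\big)P^j+\tfrac k{K+1}P^{j+1}:\ 0\le j<J,\ 0\le k\le K\Big\}\subset\mathcal C.$$
This set does not depend on the design.

For any fixed design, the arrays $x^j=((\gamma_iP^j_0,\gamma_iP^j_1))_i$ satisfy the hypotheses of Lemma 4. Take the resulting $j$ and $\lambda$, and put $\lambda'=\lceil K\lambda\rceil/(K+1)$. Then
$$\lambda'\ge\tfrac K{K+1}\lambda,\qquad1-\lambda'\ge\tfrac K{K+1}(1-\lambda).$$
Replacing $\lambda$ by $\lambda'$ therefore retains at least the fraction $(K/(K+1))^K\ge e^{-1}$ of the probability of every message vector. Consequently
$$\sum_{P\in\mathcal N}(P_F+P_M)\ge\frac{e^{-(K+1)E''-3}}{128K(K+1)}.$$
This inequality survives averaging over a seed. Since $|\mathcal N|\le J(K+1)$,
$$R_K\ge\frac{e^{-(K+1)E''}}{256e^3K(K+1)^2J}.$$
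Finally, $J\le(E''+1)(2K\ln K+1)\le e^{E''}K^2$, $(K+1)^2\le4K^2$ and $1024e^3<10^5$. Let $E''\downarrow E$. ∎

**Remark 1:** The bound for the dithered design also holds for dependent observations, provided that under $H_m$ the conditional law of each observation given the preceding ones belongs to $\mathcal P_m$. To see this, average over the draws first, and then apply (4) by successive conditioning.

**Remark 2:** The known capacity case is recovered as follows. By [3], there is a pair $\hat P$ whose likelihood ratio $\hat L$ is stochastically largest over $\mathcal P_0$ at $\hat P_0$ and smallest over $\mathcal P_1$ at $\hat P_1$. For fixed scores, $\Lambda_{(\gamma,z)}(\hat P)$ is minimized by sending a letter that minimizes
$$(1-s)e^{sz(u)}+s\hat L(y)e^{-(1-s)z(u)}, \tag{6}$$
with the largest score sent when $\hat L=\infty$. The transmitted score is then nondecreasing in $\hat L$, so $\hat P$ maximizes both $\Lambda^0$ and $\Lambda^1$ for this rule. Thus $G(s)=\sup_\gamma C_s(\gamma,\hat P)$, and a single rule suffices in Lemma 2.

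### II.C Likelihood Ratio Structure

Under a domination condition, the likelihood ratio form of the design in [1] survives, with the thresholds drawn at random. A *likelihood ratio quantizer* compares a likelihood ratio with at most $D-1$ thresholds, possibly randomizing at ties. For known distributions, the extremal properties of these quantizers are given in [15].

**Proposition 2:** Let $\hat P$ be $s$-least-favorable. Suppose that every member of $\bar{\mathcal P}_0\cup\bar{\mathcal P}_1$ is countably additive and absolutely continuous with respect to both $\hat P_0$ and $\hat P_1$. Then, for every $E'<G(s)$, (4) can be satisfied with likelihood ratio quantizers for $\hat L=d\hat P_1/d\hat P_0$, and with
$$z_j(u)=\ln\frac{\gamma_j\hat P_1(u)}{\gamma_j\hat P_0(u)}$$
on all letters that occur.

**Proof:** Put $r=e^{-G(s)}$. Every scored rule has $\Lambda_a(\hat P)\ge r$. Let $\mathcal A$ be the set of those with equality. We claim that each $P\in\mathcal C$ has $\Lambda_a(P)\le r$ for some $a\in\mathcal A$.

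By (1) and (3), for $k\ge2$ there is $a_k=(\gamma_k,z_k)$ with
$$(1-1/k)\Lambda_{a_k}(\hat P)+(1/k)\Lambda_{a_k}(P)\le r+k^{-2}.$$
Thus $\Lambda_{a_k}(P)\le r+1/k$ and $\Lambda_{a_k}(\hat P)\to r$. Pass to a weak limit $\gamma$ of the rules. By hypothesis, each letter of $\gamma$ either has probability zero under every law in the classes, or has positive probability under both $\hat P_0$ and $\hat P_1$. On letters of the second kind the scores $z_k(u)$ are bounded, so we may assume that they converge. Give the other letters score zero. Dropping their nonnegative terms before taking the limit yields $\Lambda_a(P)\le r$ and $\Lambda_a(\hat P)\le r$. This proves the claim.

For $a\in\mathcal A$, minimality in $z$ shows that the scores are the stated log-likelihood ratios. Hence $\Lambda^0_a(\hat P_0)=\Lambda^1_a(\hat P_1)=r$. Minimality in $\gamma$ shows that the transmitted letter minimizes (6) almost everywhere. After letters with equal scores are merged, $\gamma$ is a likelihood ratio quantizer.

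Apply Lemma 1 to $\mathcal A$ and $r+\varepsilon$, and evaluate the result at $(P_0,\hat P_1)$ and $(\hat P_0,P_1)$. The left sides of (4) are then at most $r+\varepsilon/(1-s)$ and $r+\varepsilon/s$. Take $\varepsilon$ small. ∎

### II.D The Number of Distinct Sensor Rules

For a finitely supported distribution $\mu$ on rules, define
$$g_\mu(s)=\min_{P\in\mathcal C}\int C_s(\gamma,P)\,\mu(d\gamma).$$
Clearly $g_\mu\le G$. By (3), (4) and Jensen's inequality,
$$\sup_\mu g_\mu(s)=G(s). \tag{7}$$
The parameter $\kappa$ in the next lemma will be needed in Section III.

**Lemma 5:** Let $E<\infty$ and $\kappa\ge0$, and let $\mu$ be the empirical distribution of $\gamma_1,\dots,\gamma_K$. There is a pair in $\mathcal C$ under which every fusion map satisfies
$$P_F+e^{-K\kappa}P_M\ge cK^{-3}\exp\Big\{-K\sup_s\,[g_\mu(s)+s\kappa]\Big\},$$
where $c>0$ depends only on $E$ and $\kappa$.

**Proof:** Put $V=1+K\sup_s[g_\mu(s)+s\kappa]$. For each $s_j$, mix a pair attaining $g_\mu(s_j)$ with an $s_j$-least-favorable pair, using weights $K/(K+1)$ and $1/(K+1)$. Call the result $P^j$. By concavity of $\rho_s$, the arrays $((\gamma_iP_0^j,\ e^{-\kappa}\gamma_iP_1^j))_i$ satisfy the hypotheses of Lemma 4 with this $V$ and with $B=E+\kappa+\ln(K+1)$. That lemma gives the bound. ∎

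**Proposition 3:** Let $D=2$. Let $Q_0,Q_1$ be mutually absolutely continuous, put $L=dQ_1/dQ_0$, and suppose that the law of $\ln L$ under $Q_0$ has connected support. Suppose that the balls
$$\mathcal P_m=\{P_m:\mathrm{KL}(P_m\|Q_m)\le\varepsilon_m\},\qquad0<\varepsilon_m<\infty,$$
are disjoint. Then $0<E<\infty$. For every $n$ there is $E_n<E$ such that every fixed design with at most $n$ distinct rules has risk at least $cK^{-3}e^{-KE_n}$, where $c>0$ depends only on $E$. The rules may be randomized and may depend on $K$.

**Proof:** The balls are closed (see the Appendix), so $E>0$. Let $Q=(Q_0,Q_1)$. Hölder's inequality gives $\rho_s(\gamma,Q)\ge\int L^sdQ_0$. Hence $G(s)\le-\ln\int L^sdQ_0$, which is bounded and tends to zero at both ends of $(0,1)$.

Let $E_n$ be the supremum of $g_\mu(s)$ over all $s$ and all $\mu$ with at most $n$ atoms. By Lemma 5 with $\kappa=0$, it suffices to exclude $E_n=E$. Suppose that equality holds.

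*Step 1: the supremum is attained.* Along a maximizing sequence, $s$ stays away from $0$ and $1$. Pass to limits of $s$, of the weights and, weakly, of the rules. Write the limit as $s$ and $\mu=\sum_jw_j\delta_{\gamma_j}$, with $w_j>0$.

For $P\in\mathcal C$ and $0<\eta<1$, put $P^\eta=(1-\eta)P+\eta Q$. The coefficients $\rho$ at $P^\eta$ are bounded away from zero along the sequence, so $\int C_s(\gamma,P^\eta)d\mu\ge E$. Also $C_s(\gamma,P^\eta)\le C_s(\gamma,P)-\ln(1-\eta)$. Letting $\eta\downarrow0$ gives $g_\mu(s)\ge E$.

For an $s$-least-favorable $\hat P$, we now have
$$E\le g_\mu(s)\le\sum_jw_jC_s(\gamma_j,\hat P)\le G(s)\le E.$$
Thus each $\gamma_j$ minimizes $\rho_s(\cdot,\hat P)$, with value $r=e^{-E}\in(0,1)$. Moreover, $\hat P$ maximizes $\Phi=\sum_jw_j\ln\rho_s(\gamma_j,\cdot)$ over $\mathcal C$.

*Step 2: all message probabilities are positive.* If a letter of $\gamma_j$ had probability zero under both $\hat P_0$ and $\hat P_1$, then $r=1$, since $D=2$. Suppose $\gamma_j\hat P_0(u)=0<\gamma_j\hat P_1(u)$. Then $\gamma_jQ_0(u)>0$. Replacing $\hat P_0$ by $(1-\eta)\hat P_0+\eta Q_0$ costs each coefficient $\rho$ at most $O(\eta)$, and adds a term of order $\eta^{1-s}$ to the $j$-th. This increases $\Phi$ for small $\eta$, a contradiction. The remaining case is symmetric.

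Let $z_j$ be the log-likelihood ratio of the message under $\hat P$, with letters labeled so that $z_j(2)>z_j(1)$. By (3), $(\gamma_j,z_j)$ minimizes $\Lambda_a(\hat P)$ over all scored rules.

*Step 3: the rules are threshold tests.* There are $\alpha_j,\beta_j>0$ such that
$$\Lambda_{(\gamma,z_j)}(P)=\text{const}+\alpha_j\,\gamma P_0(2)-\beta_j\,\gamma P_1(2).$$
Let $\hat L$ be the $[0,\infty]$-valued likelihood ratio of $\hat P$, and put $t_j=\alpha_j/\beta_j$. Almost everywhere for $\nu=\hat P_0+\hat P_1$, the function $h_j=\gamma_j(2|\cdot)$ equals $1$ where $\hat L>t_j$ and $0$ where $\hat L<t_j$.

Suppose $\nu(\hat L=t_j)>0$. Setting $h_j$ equal to any constant in $(0,1)$ on this set preserves minimality, so $z_j$ is the log-likelihood ratio of all the resulting rules. Varying the constant forces $e^{z_j(1)}=t_j=e^{z_j(2)}$, a contradiction. Hence $h_j=1\{\hat L>t_j\}$ $\nu$-almost everywhere.

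*Step 4: the support of $\ln L$ has a gap.* Put $f_0=\sum_jw_j\alpha_jh_j$ and $f_1=\sum_jw_j\beta_jh_j$. The derivative of $\Phi$ at $\hat P$ in the direction $P-\hat P$ is
$$r^{-1}\Big[\int f_0\,d(P_0-\hat P_0)-\int f_1\,d(P_1-\hat P_1)\Big].$$
Thus $\hat P_0$ maximizes the mean of $f_0$ over its ball, and $\hat P_1$ minimizes the mean of $f_1$ over its ball. By Steps 2 and 3, $f_m$ is not $\hat P_m$-almost surely constant. The Appendix then gives $\theta_0,\theta_1>0$ with
$$d\hat P_0\propto e^{\theta_0f_0}dQ_0,\qquad d\hat P_1\propto e^{-\theta_1f_1}dQ_1.$$
So $\nu$ is equivalent to $Q_0$, and almost everywhere
$$\ln L=\ln\hat L+\theta_0f_0+\theta_1f_1+\text{const}.$$
The right side is an increasing function of $\hat L$ with a positive jump at $t_1$. Both sides of the jump have positive probability. This contradicts the connectedness of the support. ∎

**Remark 3:** Proposition 3 covers two Gaussian laws with equal variances and different means. In this model, under (A1), a common threshold loses an exponential factor against a suitable grouped design.

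### II.E Saddle Points and Feedback

The results of [1] are saddle-point inequalities. The next example shows that no such formulation is possible for general convex classes. It also shows that Proposition 1 does not extend to networks with feedback. In contrast, choosing the rules for fresh observations adaptively does not improve the Bayesian exponent for known laws [16], or the Stein exponent for convex classes of finite channels [12].

**Proposition 4:** Let $D=2$, $\Omega=\{-,0,+\}$, and
$$\mathcal P_0=\{(x,1-2x,x):0\le x\le\tfrac14\},\qquad\mathcal P_1=\{(0,\tfrac12,\tfrac12)\}.$$

(a) We have $\min_P\sup_{s,\gamma}C_s(\gamma,P)>E$. Consequently the error exponent has no saddle point.

(b) There is a two-stage scheme whose risk has exponent greater than $E$. Each sensor sends one bit, and the fusion center broadcasts one bit between the stages.

**Proof:** By convexity, only deterministic rules matter in (1). Up to relabeling, the nonconstant ones are the indicators $\gamma_-,\gamma_0,\gamma_+$ of the three letters. Since Bernoulli$(2x)$ is a mixture of Bernoulli$(x)$ and Bernoulli$(1/2)$, the divergence of $\gamma_0$ is at most that of $\gamma_+$. The two remaining divergences are
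$$c_+(s,x)=-\ln\big[2^{-s}\big(x^{1-s}+(1-x)^{1-s}\big)\big],\qquad c_-(s,x)=-(1-s)\ln(1-x).$$

For $0<x\le1/4$ we have $\partial_xc_+<0<\partial_xc_-$. At $x=0$, $c_+=s\ln2>c_-$. At $x=1/4$, Jensen's inequality gives $c_+\le\frac{1-s}2\ln\frac43<c_-$. Hence $G(s)$ is the common value of $c_\pm$ at a unique crossing $x(s)\in(0,1/4)$, which depends smoothly on $s$. Since
$$0<G(s)\le\min\{s\ln2,\ (1-s)\ln\tfrac43\},$$
$G$ has an interior maximizer $s^*$. Put $x^*=x(s^*)$.

Choose positive weights $w_\pm$ with $\sum w_\pm\partial_xc_\pm=0$ at $(s^*,x^*)$. Then $0=G'(s^*)=\sum w_\pm\partial_sc_\pm$. As $\partial_sc_-<0$, we get $\partial_sc_+>0$. So there are $s_-<s^*<s_+$ in $(0,1)$ with
$$c_\pm(s_\pm,x^*)>E. \tag{8}$$

(a) If $x\ne x^*$, one of $c_\pm(s^*,x)$ exceeds $E$. At $x^*$ use (8). Lower semicontinuity gives the strict inequality.

By Proposition 1 for singleton classes, every known pair therefore admits an exponent greater than $E$. A saddle point would give one sequence of designs with exponent at least $E+\delta$ at every pair, for some $\delta>0$. By the rounding used in Proposition 1, there is a finite subset of $\mathcal P_0$ such that each member of $\mathcal P_0$ is pointwise at most $e^{\delta/2}$ times a member of that subset. The risk would then have exponent at least $E+\delta/2$, contrary to (5).

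(b) Let $z_\pm$ be the log-likelihood ratio of the message of $\gamma_\pm$ at $x^*$. The score $z_-$ equals $-\infty$ on the letter "$-$", which never occurs under $H_1$. Let $M_\pm(s,x)=\ln\mathbb E_xe^{sz_\pm}$, where $\mathbb E_x$ refers to $H_0$ with parameter $x$. Direct calculation gives
$$M_\pm(s,x^*)=\ln\mathbb E_1e^{-(1-s)z_\pm}=-c_\pm(s,x^*),\qquad\partial_xM_\pm(s^*,x^*)=-\frac{\partial_xc_\pm(s^*,x^*)}{1-s^*}.$$
The strictly concave function $M(x)=\sum w_\pm M_\pm(s^*,x)$ thus has its unique maximum $-E$ at $x^*$. By (8), $M_\pm(s_\pm,x)<-E$ in a neighborhood of $x^*$. Outside that neighborhood, $M$ is bounded away from $-E$ and $M_\pm(s_\pm,\cdot)$ is bounded. For small $\varepsilon>0$, therefore,
$$-E_{\rm fb}:=\max_{x,\pm}\big[(1-\varepsilon)M(x)+\varepsilon M_\pm(s_\pm,x)\big]<-E.$$

In the first stage, $\lfloor(1-\varepsilon)w_\pm K\rfloor$ sensors use $\gamma_\pm$, with total score $S$. A further $\lfloor\varepsilon K\rfloor$ sensors use $\gamma_-$ if $S\ge0$ and $\gamma_+$ otherwise. Let $S_\pm$ be the total score they would produce with $\gamma_\pm$; it is independent of $S$. The fusion center decides $H_1$ when the sum of all received scores is nonnegative.

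On the branch that uses $\gamma_\pm$ we have $(s^*-s_\pm)S\ge0$. A false alarm on this branch therefore implies $s^*S+s_\pm S_\pm\ge0$, and a miss implies $-(1-s^*)S-(1-s_\pm)S_\pm\ge0$. By Markov's inequality and independence, each of these four events has probability $O(e^{-KE_{\rm fb}})$, uniformly in $x$. ∎

## III. ASYMPTOTICALLY ROBUST SEQUENTIAL DATA FUSION

Suppose now that each sensor receives a fresh observation in every round. The first round uses fixed rules $\gamma_1,\dots,\gamma_K$, while later messages may depend on local memory and on feedback. After each round, the fusion center either decides or continues, on the basis of the messages received. It need not use a sequential probability ratio test.

Let $N$ be the number of rounds, and write $\mathbb EN=\pi_0\mathbb E_0N+\pi_1\mathbb E_1N$. For $\kappa\ge0$ define
$$W_K(\kappa)=\inf_{\text{schemes}}\ \sup_{P\in\mathcal P_0\times\mathcal P_1}\big\{P_e+e^{-K\kappa}(\mathbb EN-1)\big\}.$$
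The cost in equation (19) of [1] is the case $\kappa=0$. Our scheme follows the two-phase idea of almost-fixed-length testing [17].

**Proposition 5:** If $0<E<\infty$, then for every $\kappa\ge0$,
$$\lim_{K\to\infty}-\frac1K\ln W_K(\kappa)=E(\kappa):=\sup_\mu\min\Big\{\sup_s[g_\mu(s)+s\kappa],\ \sup_t[g_\mu(t)+(1-t)\kappa]\Big\}.$$
In particular, $E(0)=E$.

**Proof:** Consider a scheme with worst-case cost $W$, and let $\mu$ be the empirical distribution of its first-round rules. Define a block test $\varphi$ that decides $H_1$ exactly when the scheme does so in round one. Then
$$P_0(\varphi=1)\le P_F,\qquad P_1(\varphi=0)\le P_M+\mathbb E_1N-1.$$
Hence $P_0(\varphi=1)+e^{-K\kappa}P_1(\varphi=0)\le W/\min(\pi_0,\pi_1)$. By continuity, this inequality extends to $\mathcal C$. Lemma 5 gives
$$W\ge c'K^{-3}\exp\Big\{-K\sup_s[g_\mu(s)+s\kappa]\Big\}.$$
Exchanging the hypotheses gives the same bound with the second supremum. Therefore $W_K(\kappa)\ge c'K^{-3}e^{-KE(\kappa)}$.

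For the other direction, fix $s$, $t$ and $\mu=\sum_{j\le n}w_j\delta_{\gamma_j}$. In round one, assign $\gamma_j$ to $\lfloor w_jK\rfloor$ sensors. Let $p^*(\mathbf u)$ and $q^*(\mathbf u)$ be the largest probabilities of the message vector $\mathbf u$ over $\bar{\mathcal P}_0$ and $\bar{\mathcal P}_1$.

The probability of $\mathbf u$ depends only on the letter counts in each group, which take at most $(K+1)^{nD}$ values. For each value, one pair in $\mathcal C$ attains both maxima. Using $\min\{a,b\}\le a^{1-s}b^s$ for this pair, and summing over the values of the counts, we get
$$\Sigma_1:=\sum_{\mathbf u}\min\{p^*,e^{-K\kappa}q^*\}\le(K+1)^{nD}e^{-K[g_\mu(s)+s\kappa]+O(1)}.$$
The $O(1)$ term accounts for rounding, since $\lfloor w_jK\rfloor\ge(K-1/\min_lw_l)w_j$ and $g_\mu(s)\le E$. In the same way,
$$\Sigma_2:=\sum_{\mathbf u}\min\{e^{-K\kappa}p^*,q^*\}\le(K+1)^{nD}e^{-K[g_\mu(t)+(1-t)\kappa]+O(1)}.$$

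The fusion center decides $H_1$ if $p^*<e^{-K\kappa}q^*$, and decides $H_0$ if $q^*<e^{-K\kappa}p^*$. Otherwise it takes $d$ further rounds and applies a grouped design with $E'=E/2$ to the $dK$ new observations. Here $d$ is a fixed integer with $dE/2\ge E+\kappa$.

The probabilities of a wrong first-round decision are at most $\Sigma_1$ under $H_0$ and $\Sigma_2$ under $H_1$. The probabilities of continuing are at most $e^{K\kappa}\Sigma_2$ under $H_0$ and $e^{K\kappa}\Sigma_1$ under $H_1$. The cost is thus at most
$$(d+1)(\Sigma_1+\Sigma_2)+O(e^{-K(E+\kappa)}).$$
Since $E(\kappa)\le E+\kappa$, optimizing over $\mu,s,t$ proves the limit. The identity $E(0)=E$ follows from (7). ∎

**Remark 4:** For the cost of [1], one round already gives the optimal exponent. When delay is cheaper, (7) gives $E(\kappa)\ge G(s)+\kappa\min\{s,1-s\}$ for every $s$. Sequential fusion is therefore exponentially better than one-round fusion for every $\kappa>0$, whenever $G$ attains its supremum in $(0,1)$.

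## IV. CONCLUSION

For parallel fusion of conditionally i.i.d. observations, convexity of the uncertainty classes is enough to determine the minimax error exponent, and to determine the minimax error within a polynomial factor at every network size. The least-favorable pair of the capacity theory is replaced by a path of pairs, and the common sensor rule by a common distribution over rules. Propositions 3 and 4 show that neither a single rule nor a single pair suffices in general. The same converse gives the exponent of sequential fusion. We do not claim that the power $K^{-5}$ is sharp, and we have not determined the optimal block exponent with feedback.

## APPENDIX

We prove two standard facts about the ball $\{P:\mathrm{KL}(P\|Q)\le\varepsilon\}$, where $0<\varepsilon<\infty$. Here $P$ and $Q$ denote single laws.

*The ball is closed in $[0,1]^{\mathcal B}$.* Its members vanish on $Q$-null sets and satisfy $P(A)\ln(1/Q(A))\le\varepsilon+\ln2$. These properties pass to limits, so every limit is countably additive and absolutely continuous with respect to $Q$. Relative entropy is the supremum of its restrictions to finite partitions. It is therefore lower semicontinuous, and the limit belongs to the ball.

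*Maximizers are exponential tilts.* Let $f$ be bounded. Suppose that $\hat P$ maximizes $\int f\,dP$ over the ball, and that $f$ is not $\hat P$-almost surely constant. Put $dQ^\theta\propto e^{\theta f}dQ$. As $\theta$ runs over $[0,\infty)$, the mean of $f$ under $Q^\theta$ increases continuously and strictly from $\int f\,dQ$ toward the essential supremum of $f$.

The mean under $\hat P$ exceeds $\int f\,dQ$, because small tilts belong to the ball. It is below the essential supremum, because $f$ is not $\hat P$-almost surely constant. So it equals the mean under $Q^\theta$ for some $\theta>0$, and then
$$\mathrm{KL}(\hat P\|Q)=\mathrm{KL}(\hat P\|Q^\theta)+\mathrm{KL}(Q^\theta\|Q).$$
If $\hat P\ne Q^\theta$, the last term is less than $\varepsilon$. A slightly larger tilt would then lie in the ball and have a larger mean, which is impossible. Hence $\hat P=Q^\theta$. For minimizers, apply this result to $-f$.
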